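# The Query Complexity of Perturbed Surrogate Policies for Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate policy feeds the output of a model with $p$ parameters to a linear optimization oracle in dimension $d$. It is trained by minimizing a risk smoothed with Gaussian noise of level $\lambda$. Aubin-Frankowski, De Castro, Parmentier and Rudi bound the optimization error after $M$ evaluations of this risk by a negative power of $\lambda^pM/\log M$, under a sum-of-squares assumption. We determine how far this bound can be improved. For generalized linear embeddings, we find the number of evaluations needed to reach accuracy $\epsilon$, jointly in $\lambda$, $d$ and $\epsilon$, up to factors depending only on $p$. For fixed $d$ and $\epsilon$ a power of $\lambda$, it is $\lambda^{-(p-1)}\log^{(p+1)/2}(1/\epsilon)$. Both exponents come from the scale invariance of the normal fan. An offset in the model changes the answer to $\lambda^{-p}\log^{p/2}(1/\epsilon)$. Normalized features change it to $\lambda^{-(p-1)}\log^{(p-1)/2}(1/\epsilon)$, because the risk then obeys a maximum principle. The same principle shows that the sum-of-squares assumption fails for every nonconstant risk with normalized features. Our lower bounds hold for adaptive algorithms making arbitrary linear queries, and randomization saves at most a logarithmic factor.

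## 1 Introduction

### 1.1 Counting evaluations of the perturbed risk

Let $x$ be an instance of a combinatorial problem, with finite feasible set $\mathcal Y(x)\subset\mathbb R^{d(x)}$ and black-box cost $f^0(y,x)$. A surrogate policy computes a direction $\theta=\psi_w(x)$ and returns

$$\hat y_x(\theta)\in\operatorname*{argmax}_{y\in\mathcal Y(x)}\langle y,\theta\rangle .$$

Given instances $x_1,\dots,x_n$, the parameter $w\in\mathcal W\subset\mathbb R^p$ is chosen by minimizing the perturbed risk

$$R(w)=\frac1n\sum_{i=1}^n\mathbb E\,f^0\big(\hat y_{x_i}(\psi_w(x_i)+\lambda Z_i),x_i\big),\tag{1.1}$$

where $\sqrt{d(x_i)}\,Z_i$ is a standard Gaussian vector.

Aubin-Frankowski, De Castro, Parmentier and Rudi [2] split the excess risk of the learned policy into a perturbation bias, a statistical error and an optimization error. For the last term they apply the kernel sum-of-squares (k-SoS) method [12], with Sobolev smoothness $s$, to $M$ values of $R$. Up to an a posteriori term, their bound is

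$$R(\hat w)-\min_{\mathcal W}R=O_{\mathbb P}\Big[\big(\lambda\,(M/\log M)^{1/p}\big)^{-(s-p/2)}\Big].\tag{1.2}$$

It becomes informative when $M$ exceeds $\lambda^{-p}$, and then decays polynomially. We ask for the best threshold and the best decay that any algorithm can achieve.

### 1.2 Discussion on the model of computation

**Why count exact evaluations?** This is the resource $M$ in (1.2). Our lower bounds allow more. The algorithm may know everything except $f^0$ and query any linear functional of $f^0$, such as a single cost or a derivative of $R$. Arithmetic operations are not counted.

**Why linear embeddings?** The dependence on $\lambda$ in (1.2) is derived in [2] for $\psi_w(x)=\Phi_xw$. If $\psi_w$ is only Lipschitz in $w$, then $R$ need not have any higher smoothness to exploit.

**Why does the oracle matter?** Since $\hat y_x(t\theta)=\hat y_x(\theta)$ for $t>0$, rescaling $w$ is the same as rescaling the noise. A Gaussian law in dimension $d$ barely changes when its scale is multiplied by $1+o(d^{-1/2})$. So $R$ varies slowly along rays, however small $\lambda$ is. We show that the risks can still have about $\sqrt{d\log(1/\epsilon)}+\log(1/\epsilon)$ degrees of freedom along a ray, independently in each direction.

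**Over which problems is the worst case taken?** As in [2], feasible sets are arbitrary finite sets and costs are arbitrary bounded functions. Our hard feasible sets are fine nets of a sphere, depending on $\lambda$ and $\epsilon$. We make no claim of hardness for particular families such as flow polytopes.

### 1.3 Related works

**Perturbed policies and sums of squares.** The perturbation in (1.1) comes from [4], and [13] surveys the field. The importance of the relative scale of $\theta$ and the noise is discussed in [14]. The fast rates of sum-of-squares methods [12, 3] rely on nondegenerate minimizers, and their constants depend on the conditioning of these minimizers. We know of no bound better than (1.2) for exact evaluations of (1.1), and of no lower bound in this model.

**Optimization of smooth functions.** On convex symmetric classes, deterministic optimization is about as hard as uniform approximation [15, 11]. Our deterministic adversary is the classical one from this theory. For the Gaussian kernel at fixed bandwidth, the metric entropy is known [9], and entropy gives lower bounds for noiseless optimization [16]. The quantity $\Lambda\sqrt{k_\epsilon}+k_\epsilon$ below has the same order as the number of components that Ma, Wu and Yang [10] show is needed to approximate one-dimensional Gaussian mixtures. Our result for affine embeddings is what these works would lead one to expect, and we include it for comparison. They do not treat scale-invariant functions.

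**Tools.** The randomized lower bound combines Gaussian priors [6], the divergence computation used in adaptive sensing [1], and optimal designs [8]. Lemma A.2 is a conditional stability estimate for the backward heat equation, in the spirit of [7]. Theorem 3 uses the classical equation for self-similar solutions of the heat equation.

### 1.4 Contributions

Theorem 1 gives matching upper and lower bounds for three classes of embeddings. The main case is the linear one. There, the upper bound rests on analytic continuation in the dilation variable. The lower bound builds a normal fan that reads the norm of $w$ by comparing it with the norm of the noise in unused coordinates. Theorem 3 shows that, for normalized features, the assumption behind (1.2) holds only when the risk is constant.

### 1.5 Outline and notation

Section 2 defines the classes and states the main theorem. Section 3 proves it, using three lemmas from Appendix A.

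We write $|\cdot|$ for the Euclidean or Hermitian norm, $B_r$ for the closed centered ball of radius $r$ in $\mathbb R^p$, and $\|u\|_K=\sup_K|u|$. The standard Gaussian density on $\mathbb R^p$ is $\gamma$, and $N,N',N_i$ are independent standard Gaussian vectors. Unless stated otherwise, positive constants $c,C$ and the constants in $\asymp$ depend only on $p$.

## 2 The classes of risks and their guarantees

### 2.1 Three classes of embeddings

Throughout, $p\ge2$, $\mathcal W=B_1$, $|f^0|\le1$ and $d(x)\le d$. The model is

$$\psi_w(x)=\Phi_xw+b_x,\qquad\|\Phi_x\|_{\rm op}\le L,$$

and the noise level satisfies $0<\lambda\le L$. We set

$$\Lambda=L\sqrt d/\lambda\ \ge\sqrt d .$$

**Definition (Classes of risks).** The class $\mathfrak F_{\rm aff}$ consists of all risks (1.1) of this form, for all $n$ and all finite feasible sets. The subclass $\mathfrak F_{\rm lin}$ requires $b_x=0$. The subclass $\mathfrak F_{\rm nor}$ further requires a positive definite matrix $\Sigma$ such that

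$$d(x_i)\,\Phi_{x_i}\Sigma\,\Phi_{x_i}^\top=\mathrm{Id}\qquad(i=1,\dots,n).\tag{2.1}$$

Condition (2.1) forces $d(x_i)\le p$, so we take $d=p$ for $\mathfrak F_{\rm nor}$. For the other two classes, $d\ge p+1$ is arbitrary.

**Example 1 (A linear layer).** Let $w$ be a matrix $W$ and $\psi_w(x)=Wa(x)$, with features of unit norm. Then $\Phi_x\Phi_x^\top=\mathrm{Id}$, and (2.1) holds for every sample.

**Example 2 (Overparametrization).** If the matrix obtained by stacking the $\Phi_{x_i}$ has independent rows, then (2.1) holds.

### 2.2 The rescaled risk and the algorithms

It is convenient to work with $F(v)=R(v/\Lambda)$ on $B_\Lambda$. Then

$$F(v)=\frac1n\sum_{i=1}^n\mathbb E\,\varphi_i(A_iv+\beta_i+N_i),\qquad\varphi_i(\theta)=f^0(\hat y_{x_i}(\theta),x_i),\tag{2.2}$$

where $A_i=\sqrt{d(x_i)/d}\;\Phi_{x_i}/L$ has norm at most $1$ and $\beta_i=\sqrt{d(x_i)}\,b_{x_i}/\lambda$. Ties in the oracle have probability zero. Each $\varphi_i$ is bounded by $1$ and *scale invariant*, meaning that $\varphi_i(t\theta)=\varphi_i(\theta)$ for $t>0$.

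**Definition (Query complexity).** Let $M^{\det}(\mathfrak F,\epsilon)$ be the least $M$ for which a deterministic algorithm, using at most $M$ adaptively chosen values of $R$ on $\mathcal W$, returns $\hat w\in\mathcal W$ with $R(\hat w)\le\min_{\mathcal W}R+\epsilon$ for every $R\in\mathfrak F$. Define $M^{\rm ran}(\mathfrak F,\epsilon)$ likewise for randomized algorithms that succeed with probability at least $2/3$ on each $R$.

### 2.3 Guarantees

For $k>0$, put

$$\begin{aligned}
\mathcal N_{\rm aff}(k)&=(\Lambda\sqrt k+k)^{p},\\
\mathcal N_{\rm lin}(k)&=(\Lambda\sqrt k+k)^{p-1}\,(\sqrt{dk}+k),\\
\mathcal N_{\rm nor}(k)&=(\Lambda\sqrt k+k)^{p-1}.
\end{aligned}$$

The accuracy enters through

$$\ell=\log(1/\epsilon),\qquad k_\epsilon=\frac{\ell}{\log(e+\ell/\Lambda^2)} .$$

From now on, $\mathfrak F$ is any of the three classes and $\mathcal N$ is the corresponding function.

**Theorem 1.** *There are $c,C,\epsilon_p>0$, depending only on $p$, such that for all $0<\epsilon\le\epsilon_p$,*

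$$c\,\mathcal N(k_\epsilon)\le M^{\det}(\mathfrak F,\epsilon)\le C\,\mathcal N(k_\epsilon),\qquad M^{\rm ran}(\mathfrak F,\epsilon)\ge\frac{c\,\mathcal N(k_\epsilon)}{\log\mathcal N(k_\epsilon)} .$$

*The upper bound is attained by a fixed set of query points. The lower bounds hold for a single known instance, even if arbitrary linear functionals of $f^0$ may be queried.*

The upper bound is Theorem 4 and the lower bounds are Theorem 6.

**Three regimes for linear embeddings.** For $\mathfrak F_{\rm lin}$, the theorem reads as follows.

| Range of $\ell=\log(1/\epsilon)$ | Order of $M^{\det}$ |
|---|---|
| $\ell\le d$ | $d^{p/2}\,(L/\lambda)^{p-1}\,\ell^{p/2}$ |
| $d\le\ell\le\Lambda^2$ | $d^{(p-1)/2}\,(L/\lambda)^{p-1}\,\ell^{(p+1)/2}$ |
| $\ell\ge\Lambda^2$ | $\big(\ell/\log(e+\ell/\Lambda^2)\big)^p$ |

So the threshold $\lambda^{-p}$ of (1.2) can be lowered by exactly one power of $\lambda$. Even a small constant accuracy also costs a factor $d^{p/2}$ in the dimension of the instances. For fixed $\lambda$, $d$ and $L$, the best error after $M$ queries is $\exp(-\Theta(M^{1/p}\log M))$ as $M\to\infty$.

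**Consequences for the excess risk.** Fix $d$ and $L$. Under its bounded density condition, [2] obtains a bias of order $\lambda$. Bringing (1.2) down to that level takes more than $\lambda^{-p-p/(s-p/2)}$ queries. The optimal deterministic budget is

$$M\asymp\lambda^{-(p-1)}\log^{(p+1)/2}(1/\lambda),$$

with constants now depending also on $d$ and $L$. Attaining it requires no sum-of-squares assumption and leaves no a posteriori term. In our lower bounds the instance distribution can be a point mass. The empirical and population risks then coincide, so the bounds apply to the perturbed excess risk for every sample size.

## 3 Main results

### 3.1 Consequences of scale invariance

**Proposition 2.** *Every $F$ of the form (2.2) extends to an entire function on $\mathbb C^p$, and*

$$|F(v)|\le\exp(|\operatorname{Im}v|^2/2).\tag{3.1}$$

*If all offsets vanish, then for $v\in\mathbb C^p$ and $\zeta\in\mathbb C$ with $|\zeta|\le1/2$,*

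$$|F(e^\zeta v)|\le\exp\big(2d|\zeta|^2+3|\operatorname{Im}v|^2\big).\tag{3.2}$$

For real $v$, the right side of (3.2) does not depend on $|v|$. This is the gain over (3.1).

*Proof.* The $A_i$ are real contractions, so it suffices to treat $U(\theta)=\mathbb E\,\varphi(\theta+N)$ in dimension $m\le d$. The Gaussian integral defines an entire function. For real $\zeta$, a change of variables and scale invariance give

$$U(e^\zeta\theta)=\frac{e^{m\zeta}}{(2\pi)^{m/2}}\int_{\mathbb R^m}\varphi(y)\exp\Big(-\frac{e^{2\zeta}}2\sum_j(y_j-\theta_j)^2\Big)\,dy .$$

By analytic continuation, this holds for $|\operatorname{Im}\zeta|<\pi/4$. Write $\zeta=a+ib$ and $\theta=\theta'+i\theta''$. Completing the square gives

$$\operatorname{Re}\Big[e^{2ib}\sum_j(y_j-\theta_j)^2\Big]=\cos(2b)\,\big|y-\theta'+\tan(2b)\theta''\big|^2-\frac{|\theta''|^2}{\cos2b}.$$

Hence

$$|U(e^\zeta\theta)|\le(\cos2b)^{-m/2}\exp\Big(\frac{e^{2a}|\theta''|^2}{2\cos2b}\Big).$$

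Taking $\zeta=0$ gives (3.1). For (3.2), use $-\log\cos t\le t^2$ on $[-1,1]$ and $e/(2\cos1)<3$. ∎

We record a consequence. Suppose $F$ is entire with $|F(z)|\le e^{|z|^2/2}$. Cauchy's estimate on complex lines bounds its homogeneous part of degree $j\ge1$ by $(e|z|^2/j)^{j/2}$. Its Taylor polynomial $P_q$ of degree less than $q$ therefore satisfies

$$|F(z)-P_q(z)|\le2\,(e|z|^2/q)^{q/2}\qquad\text{whenever }q\ge4e|z|^2.\tag{3.3}$$

We turn to normalized features. Assumption k-SoS of [2] requires

$$R(w)-\min_{\mathcal W}R=\langle\phi(w),A\phi(w)\rangle\qquad(w\in\mathcal W),\tag{3.4}$$

where $\phi$ is the kernel embedding of the Sobolev space $H^s(\mathcal W)$, $s>1+p/2$, and $A$ is a bounded positive semidefinite operator.

**Theorem 3 (Maximum principle).** *Every $R\in\mathfrak F_{\rm nor}$ satisfies*

$$\lambda^2\operatorname{tr}\big(\Sigma\,\nabla^2R(w)\big)+\langle w,\nabla R(w)\rangle=0.\tag{3.5}$$

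*If $R$ is not constant, then it has no local minimum in the interior of $\mathcal W$, and (3.4) fails for every $s>1+p/2$.*

*Proof.* With $U$ as above, $U(\theta/\sqrt t)=\mathbb E\,\varphi(\theta+\sqrt tN)$ solves the heat equation $\partial_t=\frac12\Delta$. At $t=1$, this says that $\Delta U+\langle\theta,\nabla U\rangle=0$. The risk is an average of functions $U_i(\sqrt{d(x_i)}\,\Phi_{x_i}w/\lambda)$. The chain rule and (2.1) give (3.5).

By the strong maximum principle [5, Theorem 3.5], $R$ is constant near any interior local minimum. Being analytic, it is then constant everywhere. If $R$ is not constant, a minimizer $w^\star$ therefore lies on the sphere. By Hopf's lemma [5, Lemma 3.4], the inward normal derivative of $R$ at $w^\star$ is positive.

Suppose that (3.4) holds. Then $A^{1/2}\phi(w^\star)=0$. The map $\phi$ is Lipschitz, because $H^s(\mathcal W)$ embeds in $C^1(\mathcal W)$. Thus

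$$R(w)-R(w^\star)=\big\|A^{1/2}(\phi(w)-\phi(w^\star))\big\|^2=O(|w-w^\star|^2),$$

which contradicts the positive normal derivative. ∎

**Remark.** For linear embeddings, [2] supports (3.4) by writing $R$ as a mixture of squared Gaussians. That formula represents $R$ itself. Theorem 3 shows that such a representation does not in general pass to $R-\min R$.

### 3.2 Upper bound by interpolation on conical cells

**Theorem 4.** *For $\epsilon\le1/e$, there is a set of at most $C\mathcal N(k_\epsilon)$ points of $\mathcal W$ whose values determine an $\epsilon$-minimizer of every $R\in\mathfrak F$.*

*Proof.* Let $K=B_\Lambda$, except for $\mathfrak F_{\rm nor}$, where we let $K=\partial B_\Lambda$. By Theorem 3, $K$ always contains a minimizer of $F$ over $B_\Lambda$. It suffices to cover $K$ by compact pieces, approximate $F$ within $\epsilon/2$ on each, and minimize the approximants.

We use Fekete interpolation. Given a $D$-dimensional space of continuous functions on a compact set, choose $D$ nodes maximizing the absolute value of the evaluation determinant. By Cramer's rule, the Lagrange functions are bounded by $1$. The interpolation error is thus at most $1+D$ times the error of best uniform approximation.

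*Case $\ell\ge\Lambda^2$.* Put $t=\ell/\Lambda^2\ge1$ and $q=\lceil C_1k_\epsilon\rceil$. For large $C_1$, we have $q/(e\Lambda^2)\ge4\sqrt{e+t}$. By (3.3),

$$\|F-P_q\|_{B_\Lambda}\le2(e+t)^{-q/4}\le2e^{-C_1\ell/4}.$$

Polynomials of degree less than $q$ span a space of dimension at most $q^p$ on the ball, and at most $2q^{p-1}$ on the sphere. Since $q\le C_1\ell+1$, Fekete interpolation on $K$ has error at most $\epsilon/2$ when $C_1$ is large. It uses at most $C\mathcal N(k_\epsilon)$ points.

*Case $\ell\le\Lambda^2$.* Here $k_\epsilon\asymp\ell$. Call $\Gamma([-1,1]^m)$ a *cell of dimension $m$* if $\Gamma$ is real on real points, holomorphic near the closed polydisc of radius $2$, and satisfies $|F\circ\Gamma|\le e^{13p\ell}$ there for all $F$ in the class.

On $[-1,1]^m$, the homogeneous part of degree $j$ of $F\circ\Gamma$ is at most $e^{13p\ell}2^{-j}$. Fekete interpolation of degree $C\ell$ on $[-1,1]^m\cap\Gamma^{-1}(K)$ therefore has error at most $\epsilon/2$. So a cell costs at most $C\ell^m$ queries, and it remains to count cells.

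For $\mathfrak F_{\rm aff}$, take $\Gamma(t)=v_0+\sqrt\ell\,t$. These are cells by (3.1), and $C(\Lambda/\sqrt\ell)^p$ of them cover $K$. The cost is $C(\Lambda\sqrt\ell)^p$.

For $\mathfrak F_{\rm nor}$, take rotations of

$$\Gamma(t)=\Lambda\Big(\sigma t,\ \big(1-\sigma^2\textstyle\sum_jt_j^2\big)^{1/2}\Big),\qquad t\in\mathbb C^{p-1},\quad\sigma=\frac{\sqrt\ell}{4\sqrt p\,\Lambda}.$$

On the polydisc, $|\Gamma(t)-\Gamma(0)|\le\sqrt\ell$. By (3.1), these are cells of dimension $p-1$. The sphere is covered by $C(\Lambda/\sqrt\ell)^{p-1}$ of them, at cost $C(\Lambda\sqrt\ell)^{p-1}$.

For $\mathfrak F_{\rm lin}$, put $\alpha=\frac14\min\{1,\sqrt{\ell/d}\}$ and $r_j=\Lambda e^{-j\alpha}$ for $j\ge0$. Whenever $r_j\ge\sqrt\ell$, cover the boundary of $[-r_j,r_j]^p$ by $C(r_j/\sqrt\ell)^{p-1}$ flat patches $v_0+\sqrt\ell\,t'$. Here $t'\in[-1,1]^{p-1}$ runs parallel to a facet. Extend each patch along rays by

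$$\Gamma(t_0,t')=e^{\alpha t_0}\big(v_0+\sqrt\ell\,t'\big).$$

By (3.2), $|F\circ\Gamma|\le\exp(\ell/2+12p\ell)$ on the polydisc, so this is a cell. These cells cover $\{\sqrt\ell\le|v|_\infty\le\Lambda\}$, and one more cell covers $[-\sqrt\ell,\sqrt\ell]^p$. Since $p\ge2$, their number is at most

$$1+C\Big(\frac\Lambda{\sqrt\ell}\Big)^{p-1}\sum_{j\ge0}e^{-j\alpha(p-1)}\le\frac{C}{\alpha}\Big(\frac\Lambda{\sqrt\ell}\Big)^{p-1}.$$

Multiplying by $C\ell^p$ gives at most $C(\Lambda\sqrt\ell)^{p-1}(\sqrt{d\ell}+\ell)$ queries. ∎

### 3.3 Construction of hard instances

For a single instance with feasible set $\mathcal Y$, let $R_f$ be the risk associated with the cost $f:\mathcal Y\to\mathbb R$. It is linear in $f$. We construct a large space of costs on which smoothing loses only a controlled factor.

**Theorem 5.** *Let $k\ge1$. For each of the three classes, there are a single instance with an embedding of that type and a linear space $E$ of costs such that $\dim E\ge c\,\mathcal N(k)$ and*

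$$\|R_f\|_{\mathcal W}\ge\exp\big(-Ck\log(e+k/\Lambda^2)\big)\,\|f\|_{\mathcal Y}\qquad(f\in E).$$

*Proof.* Put $\varrho=\max\{\Lambda,4\sqrt k\}$ and $\delta=1/(\varrho\sqrt k)\le1/4$. Then $1/\delta\asymp\Lambda\sqrt k+k$.

*Step 1: a space $\mathcal G$ of functions on $\mathbb R^p$.* Choose a maximal $2\delta$-separated set of unit vectors $e_j$. It has at least $c\delta^{-(p-1)}$ elements. The cones

$$\mathcal C_j=\{y\ne0:\ |\,y/|y|-e_j|<\delta\}$$

are disjoint.

In the linear case, let $m=d-p\ge d/(p+1)$ and $Q=\lceil\sqrt{mk}+k\rceil$. Since $\sqrt m\le\Lambda\le\varrho$, we have $Q\delta\le2$. Let $\mathcal G$ consist of the functions

$$G(y)=\sum_j\mathbf 1_{\mathcal C_j}(y)\,T_j(\log|y|),\tag{3.6}$$

where the $T_j$ are real trigonometric polynomials of period $1$ and degree at most $Q$.

In the normalized case, use (3.6) with constant $T_j$.

In the affine case, take a maximal $2/\sqrt k$-separated subset of $B_{\varrho/2}$. Let $\mathcal G$ be spanned by the indicators of the open balls of radius $1/\sqrt k$ around its points.

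In every case, $\dim\mathcal G\ge c\,\mathcal N(k)$.

*Step 2: these functions survive Gaussian smoothing.* Let $G\in\mathcal G$ with $\|G\|_\infty=1$. We claim that, after a possible change of sign,

$$G\ge1/2\ \text{ on the ball of radius }10^{-3}/\sqrt k\text{ around some }v_0\in B_{\varrho/2}.$$

This is immediate in the affine case. For (3.6), periodicity gives $G(v_0)=1$ at a point $v_0=re_j$ with $\varrho/(2e)\le r\le\varrho/2$. On the stated ball, both $y/|y|$ and $\log|y|$ differ from their values at $v_0$ by at most $0.012\,\delta$. The ball therefore lies in $\mathcal C_j$. Bernstein's inequality $\|T_j'\|_\infty\le2\pi Q\le4\pi/\delta$ proves the claim.

Since $|v_0|+\sqrt k\le\varrho$, Lemma A.2 gives

$$\|G*\gamma\|_{B_\varrho}\ge e^{-Ck}\|G\|_\infty\qquad(G\in\mathcal G).\tag{3.7}$$

*Step 3: making them scale invariant.* Write $\theta=(y,y')\in\mathbb R^p\times\mathbb R^{d-p}$ and take $\Phi_xw=(Lw,0)$. The matrix in (2.2) is then $Av=(v,0)$.

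In the normalized case, $d=p$ and (2.1) holds. The function $\varphi_G=G$ is already scale invariant.

In the linear case, let $T_j^\sharp$ be given by Lemma A.3, and let $N'$ be standard Gaussian in $\mathbb R^m$. Define

$$\varphi_G(y,y')=\sum_j\mathbf 1_{\mathcal C_j}(y)\;T_j^\sharp\Big(\log\frac{|y|}{|y'|}+\mathbb E\log|N'|\Big),$$

with value $0$ when $y=0$ or $y'=0$. This function is scale invariant. The lemma gives $\|\varphi_G\|_\infty\le e^{Ck}\|G\|_\infty$ and $\mathbb E\,\varphi_G(y,N')=G(y)$. Consequently,

$$\mathbb E\,\varphi_G(v+N,N')=(G*\gamma)(v).$$

In the affine case, take $\varphi_G(y,y')=G(ty/|y'|)$, with value $0$ when $y'=0$. Choose the offset $\beta=(0,tu)$, where $u$ is a unit vector. As $t\to\infty$, we have $|tu+N'|/t\to1$. Since $G$ is almost everywhere continuous, the function (2.2) converges pointwise to $G*\gamma$.

Functions of the form (2.2) are $\|\varphi\|_\infty$-Lipschitz, so this convergence is uniform on $B_\varrho$. As $\mathcal G$ is finite-dimensional, it is also uniform over $\|G\|_\infty\le1$. Fix $t$ so large that (3.7) holds for these functions, up to a factor $2$.

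*Step 4: passing to a normal fan.* Let $\mathcal Y$ be a finite subset of the unit sphere of $\mathbb R^d$, and let $f_G$ be the restriction of $\varphi_G$ to $\mathcal Y$. The oracle returns the point of $\mathcal Y$ nearest to $\theta/|\theta|$. As the mesh of $\mathcal Y$ tends to zero, $f_G(\hat y(\theta))\to\varphi_G(\theta)$ at every nonzero continuity point of $\varphi_G$, hence almost everywhere.

By dominated convergence and the uniformity argument of Step 3, a fine enough $\mathcal Y$ gives rescaled risks $F_G$ with

$$\|F_G\|_{B_\varrho}\ge e^{-Ck}\|G\|_\infty\ge e^{-C'k}\|f_G\|_{\mathcal Y}\qquad(G\in\mathcal G).$$

In particular, the linear map $G\mapsto f_G$ is injective. Let $E$ be its image.

If $\varrho=\Lambda$, we are done. Otherwise $\varrho=4\sqrt k>\Lambda$. Apply Lemma A.1 to $F_G/\|f_G\|_{\mathcal Y}$ with $r=\Lambda/4$. It gives $\|F_G\|_{B_\Lambda}\ge(\Lambda/(8\sqrt k))^{Ck}\|f_G\|_{\mathcal Y}$, which is the required bound. ∎

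### 3.4 Lower bounds for adaptive algorithms

**Theorem 6.** *Let $\epsilon\le\epsilon_p$. For each class, there is a single instance on which finding an $\epsilon$-minimizer for all costs $|f^0|\le1$ takes at least $c\,\mathcal N(k_\epsilon)$ linear queries deterministically. With success probability $2/3$, it takes at least $c\,\mathcal N(k_\epsilon)/\log\mathcal N(k_\epsilon)$ linear queries.*

*Proof.* Apply Theorem 5 with $k=c_1k_\epsilon$. For $c_1\le1$, we have $k\log(e+k/\Lambda^2)\le c_1\ell$. Thus, if $c_1$ is small enough,

$$\|R_f\|_{\mathcal W}\ge\eta\,\|f\|_{\mathcal Y}\quad\text{on }E,\qquad\text{where }\eta=\sqrt\epsilon .$$

Since $k_\epsilon\ge\ell/\log(e+\ell)$, a small enough $\epsilon_p$ ensures that $k\ge1$, $\epsilon\le\eta/8$, and

$$D:=\dim E\ge c\,\mathcal N(k_\epsilon)\ge40 .$$

Identify $E$ with $V=\{R_f:f\in E\}$. Every $u\in V$ with $\|u\|_{\mathcal W}\le\eta$ belongs to $\mathfrak F$, and queries are linear functionals on $V$.

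*Deterministic algorithms.* Suppose $M\le D-2$. Run the algorithm on the zero risk, and let $\hat w$ be its output. Some nonzero $u\in V$ is annihilated by all the queries and vanishes at $\hat w$. Scale it so that $\|u\|_{\mathcal W}=\eta$ and $\min u=-\eta$. On $u$, the algorithm again returns $\hat w$, with error $\eta>\epsilon$. Hence $M\ge D-1$.

*Randomized algorithms.* The Kiefer–Wolfowitz theorem [8] provides a probability measure $\pi$ on $\mathcal W$ such that $L^2(\pi)$ induces an inner product on $V$ whose reproducing kernel satisfies $K(w,w)\le D$ for all $w$. Equality holds $\pi$-almost everywhere, since $\int K(w,w)\,d\pi=D$. For $\pi$-almost every $z$, the function $h_z=K(z,\cdot)/D$ therefore satisfies

$$h_z(z)=\|h_z\|_{\mathcal W}=1 .$$

Moreover, for every $w$,

$$\int h_z(w)^2\,d\pi(z)=K(w,w)/D^2\le1/D.\tag{3.8}$$

We hide $h_z$ in noise. Let $g$ be a centered Gaussian element of $V$ with covariance $(\sigma^2/D)\,\mathrm{Id}$. Then $\operatorname{Var}g(w)\le\sigma^2$ for all $w$. We claim that, for $\sigma^2=c/\log D$,

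$$\mathbb P(\|g\|_{\mathcal W}\le1/8)\ge9/10.\tag{3.9}$$

To see this, take $u\in V$ with $\|u\|_{\mathcal W}=1$. By (3.3) applied to the rescaling of $\eta u$, the function $u$ is within $1/10$ of a polynomial $P$ of degree at most $q=\lceil C(\Lambda^2+\ell)\rceil$. Markov's inequality on the unit ball gives $\|\nabla P\|_{\mathcal W}\le q^2\|P\|_{\mathcal W}$. Hence $\max_{\mathcal S}|u|\ge1/2$ for a fixed $(10q^2)^{-1}$-net $\mathcal S$ of $\mathcal W$. Since $D\ge c(\Lambda+\sqrt\ell)$, we can take $\log|\mathcal S|\le C\log D$. A union bound over $\mathcal S$ proves (3.9).

Consider an algorithm using $M\le D$ queries and succeeding with probability $2/3$. On inputs outside the class, force it to return a point after at most $M$ queries. Let $\mathbb P_z$ be the law of its random seed and answers on the input $\frac\eta2(g-h_z)$. Let $\mathbb P_0$ be their law on $\frac\eta2g$.

When $\|g\|_{\mathcal W}\le1/8$, the first input belongs to $\mathfrak F$. Any $\epsilon$-minimizer $\hat w$ then satisfies

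$$g(\hat w)-h_z(\hat w)\le g(z)-1+\tfrac14,$$

so $h_z(\hat w)\ge1/2$. This event has $\mathbb P_z$-probability at least $\frac9{10}\cdot\frac23=\frac35$. By (3.8), its $\mathbb P_0$-probability, averaged over $z$, is at most $4/D\le1/10$. The average total variation distance between $\mathbb P_0$ and $\mathbb P_z$ is thus at least $1/2$. Pinsker's and Jensen's inequalities give

$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\,d\pi(z)\ge\frac12 .$$

By Gram–Schmidt, we may assume that the queries are inner products with adaptively chosen orthonormal elements $a_1,\dots,a_M$ of $V$. Divide the answers by $\eta/2$. Given the past, the $t$-th answer is Gaussian with variance $\sigma^2/D$. Its mean is $0$ under $\mathbb P_0$ and $-a_t(z)/D$ under $\mathbb P_z$. The chain rule for divergences gives

$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\,d\pi(z)=\mathbb E_0\sum_{t=1}^M\int\frac{a_t(z)^2}{2\sigma^2D}\,d\pi(z)=\frac M{2\sigma^2D}.$$

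Therefore $M\ge\sigma^2D=cD/\log D$. ∎

Theorems 4 and 6 together prove Theorem 1. We do not know whether the logarithm in the randomized bound can be removed.

## A Technical lemmas

**Lemma A.1.** *Let $k,K\ge1$, and let $F$ be entire on $\mathbb C^p$ with $|F(z)|\le e^{|z|^2/2}$. Suppose that $|F(z_0)|\ge e^{-Kk}$ for some $z_0\in\mathbb C^p$ with $|z_0|\le K\sqrt k$. Then, for $0<r\le\sqrt k$,*

$$\|F\|_{B_r}\ge\Big(\frac r{2\sqrt k}\Big)^{Ck},$$

*where $C$ depends only on $K$.*

*Proof.* We use the following form of the Bernstein–Walsh inequality. If $P$ has degree at most $q$, $|z|\le\rho$ and $\rho\ge r$, then

$$|P(z)|\le(7\rho/r)^q\,\|P\|_{B_r}.\tag{A.1}$$

Indeed, Bernstein's one-variable inequality gives $|P(tv)|\le(1+\sqrt2)^q\|P\|_{B_r}$ for $v\in B_r$ and complex $|t|\le1$. By Cauchy's estimate, every homogeneous part of $P$ obeys the same bound on $B_r$. On a Euclidean space, a homogeneous polynomial has the same norm as its symmetric multilinear form. Passing to a complex argument therefore costs at most $2^{j/2}$ in degree $j$. Summing the $q+1\le2^q$ parts gives (A.1).

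Let $\rho=K\sqrt k$ and $q=\lceil C_1k\rceil$. Choose $C_1\ge K+3$ so large that $\tau=(e\rho^2/q)^{1/2}\le1/(7e)$. Then $2(7\tau)^q\le\frac14e^{-Kk}$. By (3.3), $|P_q(z_0)|\ge\frac12e^{-Kk}$. Using (A.1), and then (3.3) on $B_r$, we get

$$\|F\|_{B_r}\ge\frac12e^{-Kk}\Big(\frac r{7\rho}\Big)^q-2\Big(\frac{\tau r}\rho\Big)^q\ge\frac14e^{-Kk}\Big(\frac r{7K\sqrt k}\Big)^q .$$

Since $r/(2\sqrt k)\le1/2$, the constants can be absorbed into the exponent. ∎

**Lemma A.2.** *Let $k\ge1$, and let $G:\mathbb R^p\to[-1,1]$ be measurable. Suppose that $G\ge1/2$ on the ball of radius $10^{-3}/\sqrt k$ around $v_0$. Then $|(G*\gamma)(v)|\ge e^{-Ck}$ for some real $v$ with $|v-v_0|\le\sqrt k$.*

*Proof.* Translate so that $v_0=0$. Put $F=G*\gamma$ and $H(y)=G(y)e^{-|y|^2/2}$. Then $F$ is entire with $|F(z)|\le e^{|z|^2/2}$, and

$$F(i\xi)=(2\pi)^{-p/2}e^{|\xi|^2/2}\int H(y)e^{i\langle\xi,y\rangle}\,dy\qquad(\xi\in\mathbb R^p).$$

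Also $|H|\le1$ everywhere, and $H\ge1/4$ on the given ball.

Fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in $B_1$. Choose $K\ge1$ so that $\kappa$ gives mass at least $9/10$ to $B_{K/1000}$, and put $\Omega=K\sqrt k$. Then

$$\int H(y)\,\Omega^p\kappa(\Omega y)\,dy\ge\frac9{40}-\frac1{10}=\frac18 .$$

By Parseval's identity, the left side is at most $C\Omega^p\max_{|\xi|\le\Omega}|F(i\xi)|$. So $|F(i\xi)|\ge ck^{-p/2}\ge e^{-Ck}$ for some $|\xi|\le K\sqrt k$. Apply Lemma A.1, with a larger $K$ if necessary and $r=\sqrt k$. ∎

**Lemma A.3.** *Let $N'$ be standard Gaussian in $\mathbb R^m$, $m\ge1$, and let $S=\log|N'|-\mathbb E\log|N'|$. Let $k\ge1$ and $Q=\lceil\sqrt{mk}+k\rceil$. On the space of real trigonometric polynomials of period $1$ and degree at most $Q$, there is a linear map $T\mapsto T^\sharp$ such that*

$$\mathbb E\,T^\sharp(t-S)=T(t)\quad(t\in\mathbb R),\qquad\|T^\sharp\|_\infty\le e^{Ck}\|T\|_\infty ,$$

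*where $C$ is an absolute constant.*

*Proof.* Let $\nu(\tau)=\mathbb Ee^{-i\tau S}$. The moments of the chi distribution and the product formula for the Gamma function give

$$|\nu(\tau)|^2=\frac{|\Gamma((m+i\tau)/2)|^2}{\Gamma(m/2)^2}=\prod_{j\ge0}\Big(1+\frac{\tau^2}{(m+2j)^2}\Big)^{-1}.$$

We have $\sum_{j\ge0}(m+2j)^{-2}\le2/m$ and $\prod_{j\ge1}(1+\tau^2/j^2)=\sinh(\pi\tau)/(\pi\tau)\le e^{\pi|\tau|}$. Hence

$$|\nu(\tau)|^2\ge\exp\big(-\min\{2\tau^2/m,\ \pi|\tau|\}\big).$$

Put $\Omega=2\pi Q$. Use the first term of the minimum if $k\le m$, and the second if $k>m$. In both cases, $|\nu|\ge e^{-Ck}$ on $[-2\Omega,2\Omega]$. Expanding the product at $\tau=0$ also gives $\operatorname{Var}S\le2/m$, so $|\nu'|\le\sqrt{2/m}$.

Let $\omega$ be the continuous function equal to $1$ on $[-1,1]$, zero outside $[-2,2]$, and affine in between. Put $\mu(\tau)=\omega(\tau)/\nu(\Omega\tau)$. Since $\Omega/\sqrt m\le Ck$, we have $|\mu|+|\mu'|\le e^{Ck}$ almost everywhere. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\mu$ is the Fourier transform of a function $\kappa$ with

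$$\|\kappa\|_{L^1}\le C\big(\|\mu\|_{L^2}+\|\mu'\|_{L^2}\big)\le e^{C'k}.$$

This function is real, because $\mu(-\tau)=\overline{\mu(\tau)}$.

Define $T^\sharp$ as the convolution of $T$ with $\Omega\kappa(\Omega\,\cdot)$. The norm bound follows at once. The convolution divides the coefficient of $e^{i\tau t}$ by $\nu(\tau)$ for $|\tau|\le\Omega$, and averaging over $S$ multiplies it by $\nu(\tau)$. This proves the identity. ∎
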